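\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\s}{\mathrm s}
\newcommand{\tg}{\mathrm t}

\title{Double Robustness When Both Working Models May Be Wrong:\\ A Sharp Condition for Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust estimator combines a propensity-score model with an outcome-regression model, and in practice neither is exact. We ask which pairs of models allow a mean to be estimated with error of order $N^{-1/2}$ plus the product of the two $L_2$ specification errors. The outcome is bounded and missing at random, overlap is strict, and the covariate distribution is unrestricted.

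For bounded models that are convex on the scale of a smooth link, we show that such a bound holds at every distribution if and only if both models have uniform entropy $O(\epsilon^{-2})$. The same condition is necessary for root-$N$ estimation under each model separately. Neither double robustness nor protection against joint misspecification therefore requires anything more. Uniformly valid Wald inference, allowing a product of specification errors that is $o(N^{-1/2})$, is possible exactly when the entropies are $o(\epsilon^{-2})$.

The estimator adds two calibrated corrections to augmented inverse-probability weighting and limits each by a bias bound computed from the data. Necessity holds without convexity. Sufficiency for nonconvex models loses at most a factor $\log N$, and this factor can occur. We make no claim of computational efficiency.
\end{abstract}

\noindent\textit{Key words and phrases:} Partially observed data, calibration, doubly robust estimation, model misspecification, metric entropy, minimax theory.

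\section{Introduction}

Causal inference, semi-supervised learning and nonresponse adjustment all require the mean of a variable that is observed for only part of the sample. Under missing at random (MAR), this mean can be recovered through a propensity-score (PS) model or through an outcome-regression (OR) model. Augmented inverse-probability weighting (AIPW) uses both and is consistent if either is correct (Robins, Rotnitzky and Zhao, 1994).

Pervin, Wang and Kim (2026) argue that calibration, in the tradition of Deville and S\"arndal (1992), is a general way to obtain this protection. They impose one system of constraints for each working model and prove root-$N$ normality under either one, with finitely many constraints. They also propose flexible predictors, and they observe in simulations that the method deteriorates slowly when both models are wrong. This leaves two questions. How rich can the models be before root-$N$ double robustness becomes impossible? And what can be guaranteed under joint misspecification, the case stressed by Kang and Schafer (2007)?

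Earlier answers depend on the type of model. Let $d_\Pi$ and $d_\cM$ be the $L_2$ distances from the true nuisance functions to the two models, and let $\rho$ be the error of fitting them. Cross-fitted AIPW has bias of order at most $(d_\Pi+\rho)(d_\cM+\rho)$ (Chernozhukov et al., 2018). With one model wrong, this guarantees only the rate $\rho$. Better rates are known for H\"older classes (Robins et al., 2008) and for sparse models (Tan, 2020; Liu, Wang and Wang, 2023). They are also known under conditions on regressions against the fitted nuisance functions (Benkeser et al., 2017; Bonvini et al., 2024). Hirshberg and Wager (2021) balance a whole convex Donsker class of outcome regressions.

Our main result gives one answer to both questions. For models that are convex on a link scale, there is an estimator with
\begin{equation}\label{eq:main}
\E_P|\hat\theta-\theta|\le C\{N^{-1/2}+d_\Pi(P)\,d_\cM(P)\}
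\end{equation}
at every law $P$ with bounded outcomes and strict overlap, if and only if both uniform entropies are $O(\epsilon^{-2})$. The estimator knows neither distance. If the condition fails for one model, no root-$N$ estimator exists uniformly over covariate distributions, even when that model is known to be correct.

The closest work concerns black-box learners. Gu et al.\ (2026) use balancing weights to obtain the rate $N^{-1/2}+d_\cM+\rho^2$ from an outcome model alone. For the partially linear model, Gu (2026) removes cross terms between approximation and estimation errors, and Hu and Simchi-Levi (2026) prove a matching lower bound. These lower bounds are worst cases over classes of a given complexity, so they do not decide whether a specified class permits root-$N$ estimation. Moreover, $\rho$ is measured there by local Rademacher complexity, and at entropy $\epsilon^{-2}$ Rademacher averages can exceed $N^{-1/2}$ by an unbounded factor. Mou, Wainwright and Bartlett (2022) give lower bounds for specified classes through the fat-shattering dimension, with a known propensity score.

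We contribute three results. The first is a finite-sample bound under joint misspecification. The second is an exact characterization of the convex models for which \eqref{eq:main}, or Wald inference, is attainable; it includes classes that are not Donsker. The third is a lower bound for every class, convex or not, together with the largest possible cost of dropping convexity.

Two tools make this possible. One is a calibration rule that balances a model without amplifying errors outside it. The other is a statistic that bounds the bias of AIPW when one model is accurate and is small when the other is.

Section~2 fixes the setting and Section~3 constructs the estimators. Section~4 states their properties, Section~5 gives examples, and Section~6 concludes. The proofs are in the supplementary material that follows.

\section{Basic Setup}

We observe $N$ independent copies of $(O,\delta,\delta Y)$. The covariate $O$ lies in a standard Borel space $\mathcal O$, the outcome satisfies $Y\in[0,1]$, and the response indicator satisfies $\delta\perp Y\mid O$. Write
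\[
\pi(O)=P(\delta=1\mid O),\qquad m(O)=\E(Y\mid O),\qquad \theta=\E Y.
\]
Fix $0<c\le1/8$, and let $\cP$ contain all such laws with $\pi\ge c$. We write $Pf=\E f$, and $\|\cdot\|$ is the $L_2$ norm under the law of $O$.

The working models $\Pi$ and $\cM$ are nonempty classes of measurable functions from $\mathcal O$ to $[2c,1-2c]$. Their specification errors are
\[
d_\Pi=\inf_{p\in\Pi}\|p-\pi\|,\qquad d_\cM=\inf_{q\in\cM}\|q-m\|.
\]
Let $\cP_\Pi$ and $\cP_\cM$ be the subsets of $\cP$ on which $\pi\in\Pi$ and $m\in\cM$, respectively.

A model is \emph{link-convex} if it equals $\{\ell\circ f:f\in\cF\}$, where $\cF$ is a convex class with values in a compact interval on which $\ell$ is twice continuously differentiable and $\ell'>0$. Convex classes qualify, as do logistic and probit models with a bounded convex class of indices.

Let $H(\cF,\epsilon)$ be the uniform entropy of a class $\cF$. It is the supremum, over finitely supported laws $Q$, of the logarithm of the size of a smallest $\epsilon$-net of $\cF$ in $L_2(Q)$, with centers in $\cF$. Define
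\begin{equation}\label{eq:wr}
\begin{aligned}
w_n(\cF)&=\sup_{0<\epsilon\le1}\epsilon\,\min\Bigl\{1,\frac{1+H(\cF,\epsilon)}n\Bigr\}^{3/4},\\
r_n(\cF)&=w_n(\cF)+\inf_{0<\epsilon\le1}\Bigl\{\epsilon^2+\frac{H(\cF,\epsilon)}n\Bigr\}.
\end{aligned}
\end{equation}
Entropy $O(\epsilon^{-2})$ as $\epsilon\to0$ gives $r_n=O(n^{-1/2})$, and entropy $o(\epsilon^{-2})$ gives $r_n=o(n^{-1/2})$.

A family $\mathcal Q\subset\cP$ \emph{admits root-$N$ estimation} if some estimators have $\sup_{P\in\mathcal Q}\E_P|\hat\theta-\theta|=O(N^{-1/2})$. A sequence of families $\mathcal Q_N$ \emph{admits Wald inference} if there are statistics $\hat\theta$ and $\hat\sigma>0$ and a constant $\bar\sigma$ with
\[
\sup_{P\in\mathcal Q_N}\sup_x\bigl|P\{\sqrt N(\hat\theta-\theta)/\hat\sigma\le x\}-\Phi(x)\bigr|\to0,
\qquad
\sup_{P\in\mathcal Q_N}P(\hat\sigma>\bar\sigma)\to0.
\]

Estimators may be randomized. Each class is assumed to have a countable subset that is dense for pointwise convergence, and all selections below are taken to be measurable. Constants $C$ may change from line to line. In finite-sample bounds they depend only on $c$ and the links. In asymptotic statements, including \eqref{eq:main}, they may also depend on the models.

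\section{Proposed Estimators}

Let $\Pi=\ell_1\circ\cF_1$ and $\cM=\ell_2\circ\cF_2$ be link-convex. Given integers $R,L\ge1$, divide the data into blocks of size $n=\lfloor N/(4+2R+L)\rfloor$. We use one pilot block, one source block, $2+2R$ blocks for bias bounds, and $L$ target blocks.

\subsection{Pilot estimates}

For each model choose $\epsilon$ with $\epsilon^2+H/n\le r_n$, and take a smallest $\epsilon$-net in the empirical norm of the pilot covariates. Fit $\hat\pi=\ell_1\circ\hat f_1$ and $\hat m=\ell_2\circ\hat f_2$ by least squares over these nets, using the respondents for $\hat m$. Section~A shows that
\begin{equation}\label{eq:pilot}
\E\|\hat\pi-\pi\|^2\le C\{d_\Pi^2+r_n(\Pi)\},\qquad
\E\|\hat m-m\|^2\le C\{d_\cM^2+r_n(\cM)\}.
\end{equation}

Put $A=1-\delta/\hat\pi$, $B=\delta(Y-\hat m)/\hat\pi$ and $\phi=\hat m+B$. Given the pilot block, the AIPW score $\phi$ has mean $\theta-\psi$, where
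\[
\psi=P\{(1-\pi/\hat\pi)(m-\hat m)\}.
\]
If a model is correct, the corresponding factor in $\psi$ lies, to first order, in a multiple of
\[
K_1=\{\kappa\,\ell_1'(\hat f_1)(f-f')/\hat\pi:f,f'\in\cF_1\}
\quad\text{or}\quad
K_2=\{\kappa\,\ell_2'(\hat f_2)(f-f'):f,f'\in\cF_2\}.
\]
These classes are symmetric and convex. The constant $\kappa>0$ is chosen so that they are bounded by one.

\subsection{Calibrated corrections}

We calibrate weights on a target block so that they reproduce the moments of the source residuals over a class $K$. Many weights do this. Under misspecification we also need to control their action on functions outside $K$, although we do not know which function matters.

\begin{proposition}[Stable calibration]\label{prop:cal}
Let $K$ be a symmetric convex class bounded by one. Let $(O_i,S_i)_{i\le n}$ and $(O_i',\zeta_i)_{i\le n}$ be independent i.i.d.\ samples with the same covariate law. Suppose that $S\in\{-1,1\}$, $\E(S\mid O)=b(O)$, $\zeta\in\{0,1\}$ and $P(\zeta=1\mid O')\ge c$. There are weights $h_i\in[-C,C]$, determined by $K$, $c$ and the two samples, such that
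\begin{align}
\E\sup_{f\in K}\Bigl|\frac1n\sum_i\zeta_ih_if(O_i')-\frac1n\sum_iS_if(O_i)\Bigr|&\le Cw_n(K),\label{eq:bal}\\
\E\Bigl|\frac1n\sum_i\zeta_ih_ie(O_i')\Bigr|&\le C\|e\|(\|b\|+n^{-1/2})\label{eq:stab}
\end{align}
for every fixed square-integrable function $e$.
\end{proposition}

For each unit in the source and bias-bound blocks, draw signs $S^{(1)}$ and $S^{(2)}$ with conditional means $cB$ and $cA$. Apply the proposition with $(K,S,\zeta)=(K_1,S^{(1)},1)$ to obtain $h^{(1)}$, and with $(K_2,S^{(2)},\delta)$ to obtain $h^{(2)}$. With $\PP_n$ the average over the target block, set
\[
T_1=c^{-1}\PP_n\{h^{(1)}A\},\qquad T_2=c^{-1}\PP_n\{h^{(2)}\delta(Y-\hat m)\}.
\]
Adding $T_2$ to AIPW recalibrates the respondent weights over the OR model. Adding $T_1$ recalibrates the predictions over the PS model. Each estimates $\psi$ when its own model is accurate, but can be far off otherwise.

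\subsection{Bias bounds}

The next statistic determines how much of each correction to use.

\begin{proposition}[Bias bound]\label{prop:cert}
Let $K$ and $(O,S)$ be as in Proposition~\ref{prop:cal}. From $K$ and $(2+2R)n$ independent copies of $(O,S)$, one can compute $D\ge0$ such that, for every fixed $a\in K$,
\begin{align}
\E D&\le C\{\|b\|^2+R^{-1}n^{-1/2}\},\label{eq:small}\\
\E(|Pab|-D)_+&\le C\{w_n(K)+\|a\|^2+R^{-1}n^{-1/2}\}.\label{eq:large}
\end{align}
\end{proposition}

Like the bias tests of Liu, Mukherjee and Robins (2020), $D$ is a second-order statistic. Here no basis is given, and the kernel is built from $K$ and the data. Let $D_j$ be $c^{-1}$ times this statistic for $(K_j,S^{(j)})$.

With $R=L=1$, the proposed estimator is
\begin{equation}\label{eq:est}
\hat\theta=\PP_n\phi+\clip(T_1,D_1)+\clip(T_2,D_2),
\end{equation}
where $\clip(t,d)$ is the point of $[-d,d]$ nearest to $t$. Suppose that the PS model is the accurate one. Then \eqref{eq:large} leaves room for $T_1$ to remove the bias, and \eqref{eq:small} suppresses $T_2$. If the OR model is the accurate one, the roles are exchanged.

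For inference we switch the corrections on or off. Given an integer $J\ge2$, take $R=J^2$, $L=J^3$ and $t=J^{-1/3}N^{-1/2}$. On target block $l$, compute
\begin{equation}\label{eq:block}
\hat\theta_l=\PP_{n,l}\phi+1\{D_1>t\}T_{1l}+1\{D_2>t\}T_{2l}+J^{-1/4}n^{-1/2}\xi_l,
\end{equation}
with independent standard normal $\xi_l$. The last term is negligible as $J\to\infty$ and lets us avoid a lower bound on the variance of $Y$. Let $\tilde\theta$ be the mean of the $\hat\theta_l$, and let $\tilde\sigma^2$ be $n$ times their sample variance.

\section{Large-sample properties}

We first bound the error at an arbitrary law. We then characterize root-$N$ estimation and Wald inference, and finally remove convexity.

\subsection{Error under joint misspecification}

Define
\begin{align*}
\Delta_\Pi&=r_n(\Pi)+d_\Pi\{d_\Pi+d_\cM+r_n(\cM)^{1/2}\},\\
\Delta_\cM&=r_n(\cM)+d_\cM\{d_\Pi+d_\cM+r_n(\Pi)^{1/2}\}.
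\end{align*}

\begin{theorem}[Finite-sample bound]\label{thm:finite}
Let $\Pi$ and $\cM$ be link-convex, $N\ge7$ and $n=\lfloor N/7\rfloor$. At every $P\in\cP$, the estimator \eqref{eq:est} satisfies
\begin{align*}
\E_P|\hat\theta-\theta|&\le C\{N^{-1/2}+\min(\Delta_\Pi,\Delta_\cM)\}\\
&\le C\{N^{-1/2}+r_n(\Pi)+r_n(\cM)+d_\Pi d_\cM\}.
\end{align*}
\end{theorem}

The models in this theorem may depend on $N$. By the first inequality, one correct model with entropy $O(\epsilon^{-2})$ gives the root-$N$ rate, however large or inaccurate the other model is. From now on the models are fixed.

\subsection{Exact conditions for double robustness and inference}

\begin{theorem}[Root-$N$ estimation]\label{thm:rate}
For link-convex $\Pi$ and $\cM$, the following are equivalent.
\begin{enumerate}
\item[(i)] Each of $\cP_\Pi$ and $\cP_\cM$ admits root-$N$ estimation.
\item[(ii)] The union $\cP_\Pi\cup\cP_\cM$ admits root-$N$ estimation.
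\item[(iii)] Some sequence of estimators satisfies \eqref{eq:main} for all $N$ and all $P\in\cP$.
\item[(iv)] $H(\Pi,\epsilon)+H(\cM,\epsilon)=O(\epsilon^{-2})$.
\end{enumerate}
When they hold, \eqref{eq:est} satisfies \eqref{eq:main}.
\end{theorem}

\begin{theorem}[Wald inference and local efficiency]\label{thm:wald}
For link-convex $\Pi$ and $\cM$, the following are equivalent.
\begin{enumerate}
\item[(i)] Each of $\cP_\Pi$ and $\cP_\cM$ admits Wald inference.
\item[(ii)] For every nonnegative sequence $\eta_N\to0$, the families $\{P\in\cP:d_\Pi d_\cM\le\eta_NN^{-1/2}\}$ admit Wald inference.
\item[(iii)] $H(\Pi,\epsilon)+H(\cM,\epsilon)=o(\epsilon^{-2})$.
\end{enumerate}
When they hold, $(\tilde\theta,\tilde\sigma)$ achieves (ii) if $J\to\infty$ slowly enough, depending on $\eta_N$ and the models. Uniformly over laws in $\cP$ with $\max(d_\Pi,d_\cM)^2\le\eta_NN^{-1/2}$, the same estimator has the efficient expansion
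\[
\tilde\theta=\frac1N\sum_{i=1}^N\Bigl[m(O_i)+\frac{\delta_i}{\pi(O_i)}\{Y_i-m(O_i)\}\Bigr]+o_p(N^{-1/2}).
\]
\end{theorem}

Efficiency here refers to the nonparametric bound. The two theorems give a precise sense in which calibration is general. If any methods at all achieve these goals under the two link-convex models separately, calibrated corrections to AIPW achieve them under either model and under small joint misspecification.

\subsection{Models that are not convex}

\begin{theorem}[Arbitrary working models]\label{thm:general}
Let $\Pi$ and $\cM$ be as in Section~2, with no convexity assumption.
\begin{enumerate}
\item[(a)] If $\cP_\Pi$ admits root-$N$ estimation, then $H(\Pi,\epsilon)=O(\epsilon^{-2})$. If it admits Wald inference, then $H(\Pi,\epsilon)=o(\epsilon^{-2})$. The same holds for $\cM$.
\item[(b)] If both entropies are $O(\epsilon^{-2})$, then \eqref{eq:est}, applied to the convex hulls, has mean absolute error at most $C\{N^{-1/2}\log N+d_\Pi d_\cM\}$ throughout $\cP$. If $\int_0^1H^{1/2}\,d\epsilon<\infty$ for both models, then Theorem~\ref{thm:rate}(iii) and Theorem~\ref{thm:wald}(ii) hold.
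\item[(c)] On $\mathcal O=\{-1,1\}^{\mathbb N}$ there is a model $\cM$ with entropy $O(\epsilon^{-2})$ for which the minimax mean absolute error over $\cP_\cM$ is at least a positive multiple of $N^{-1/2}\log N$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\mathcal O$ is infinite, the product in \eqref{eq:main} cannot be reduced for any pair of models. This follows from the argument of Robins and Ritov (1997); see also Balakrishnan, Kennedy and Wasserman (2023). Take $\pi_0\in\Pi$, $m_0\in\cM$ and $0<\alpha,\beta\le c$. Let $O$ be uniform on $k$ points carrying independent random signs $u$, and let $Y$ be binary, with
\[
\pi=\pi_0+\alpha u,\qquad m=m_0+\beta u-\alpha\beta/\pi_0.
\]
Averaging over $u$ returns $\pi_0$ and $\pi_0m_0$ for $\pi$ and $\pi m$. Unless a covariate value repeats, the data therefore have the law given by $(\pi_0,m_0)$. Letting $k\to\infty$ shows that the minimax risk over $\{d_\Pi\le\alpha,\ d_\cM\le2\beta\}$ is at least $\alpha\beta/2$.
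\end{remark}

\section{Illustrative Examples}

\subsection{Causal inference}

Under unconfoundedness and strict overlap, the mean of a bounded potential outcome is an instance of $\theta$, with $\delta$ the indicator of the treatment arm. Suppose that the logits of both working models range over H\"older balls of smoothness $s$ on $[0,1]^d$. Their uniform entropy has order $\epsilon^{-d/s}$. Thus \eqref{eq:main} is attainable exactly when $s\ge d/2$, and uniform Wald inference exactly when $s>d/2$. Lipschitz models with two covariates permit the first and not the second.

\subsection{Semi-supervised learning}

Let $\delta$ mark the labeled units. Suppose that each index ranges over a ball of a separable reproducing kernel Hilbert space with a bounded kernel. Such a ball has fat-shattering dimension $O(\gamma^{-2})$, so Lemma~\ref{lem:cover} gives entropy $O(\epsilon^{-2})$. Hence \eqref{eq:main} holds with no condition on eigenvalue decay. For the linear kernel on the unit ball of $\ell_2$, orthonormal points show that the entropy is not $o(\epsilon^{-2})$. Uniform Wald inference is then impossible.

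\subsection{Missing covariates and estimating equations}

Let $\vartheta_0$ solve $\E U(\vartheta;Z)=0$, where $U$ is bounded and scalar and a part $O$ of $Z$ is always observed. In regression with missing covariates, $O$ includes the response. For each $\vartheta$, apply \eqref{eq:block} to $U(\vartheta;Z)$ rescaled to $[0,1]$, and invert the Wald tests of $\E U(\vartheta;Z)=0$. Under the conditions of Theorem~\ref{thm:wald}, the resulting set has uniform asymptotic coverage. The error $d_\cM$ refers only to $\E\{U(\vartheta_0;Z)\mid O\}$.

\section{Conclusion}

For link-convex working models, one entropy condition decides root-$N$ estimation under each model, under their union, and under joint misspecification with a product remainder. Replacing $O$ by $o$ in that condition decides Wald inference.

The necessity statements use uniformity over covariate distributions, and a restricted design may allow larger models. The estimators are defined by finite-dimensional selections that may be very costly to compute. For nonconvex models, we have shown that separate root-$N$ estimability implies double robustness up to a factor $\log N$. We have not determined whether that factor can be removed from this implication.

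\appendix
\section*{Supplementary Material}

For vectors, $|x|_p$ is the unnormalized $\ell_p$ norm and $B_p$ is its unit ball. Restrictions of convex classes to finite sets are replaced by their closures when we apply the minimax theorem.

\section{Covering and sampling inequalities}

For a class bounded by one, \eqref{eq:wr} gives
\begin{equation}\label{eq:wprop}
\begin{gathered}
w_n\ge n^{-3/4},\qquad w_n\le w_k\le(n/k)^{3/4}w_n\quad(k\le n),\\
1+H(\epsilon)\le n(w_n/\epsilon)^{4/3}\quad(w_n<\epsilon\le1).
\end{gathered}
\end{equation}

Points $o_1,\dots,o_k$ are \emph{$\gamma$-shattered} if there are levels $s_j$ such that every $u\in\{-1,1\}^k$ has a function $f_u$ in the class with $u_j\{f_u(o_j)-s_j\}\ge\gamma$ for all $j$. Let $\fat(\gamma)$ be the supremum of such $k$. There are at least $e^{k/8}$ sign vectors at mutual Hamming distance greater than $k/4$. Therefore
\begin{equation}\label{eq:fat}
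\fat(\gamma)\le8H(\gamma/2).
\end{equation}

The next lemma is a version of results of Rudelson and Vershynin (2006). We prove the form we need by the halving argument of Alon et al.\ (2021).

\begin{lemma}\label{lem:cover}
Let $\cF$ be uniformly bounded and $k\ge1$. Suppose that $\fat(\alpha)\le k(\gamma/\alpha)^{4/3}$ for all $\alpha>\gamma$. On any $n$ points and for any $\alpha>2\gamma$, the class has a sup-norm cover of radius $\alpha$ and log-size at most $Cn^{1/16}k^{15/16}(\gamma/\alpha)^{5/4}$. Moreover, $H(\cF,18\gamma)\le Ck$.
\end{lemma}

\begin{proof}
Consider the functions within distance $3\rho$ of a center $g$ on the $n$ points. Mark coordinate $i$ with $+$ if $f_i-g_i>\rho$ and with $-$ if $f_i-g_i<-\rho$. Otherwise leave it unmarked.

Define the strength of a family of these patterns as the number of coordinate sets, including the empty set, on which it realizes all sign vectors. The empty family has strength zero. The initial strength is at most $M=\sum_{i\le\fat(\rho)}\binom ni$. The strengths of the two subfamilies marked $+$ and $-$ at $i$ add up to at most that of the family. Indeed, their sets exclude $i$, and a set counted for both can be enlarged by $i$.

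Scan the coordinates of a pattern, each time guessing the sign with the stronger subfamily. After a wrong guess at a marked coordinate, pass to the correct subfamily. Each error at least halves the strength, which stays at least one. There are thus at most $\log_2M$ errors, and their positions determine the vector $\sigma$ of guesses. The function lies within $2\rho$ of $g+\rho\sigma$.

For $\beta<1$ we have $\log\sum_{i\le d}\binom ni\le C_\beta n(d/n)^\beta$. Using this twice, with $\beta^2=15/16$, bounds the log-number of new centers by $Cn\{\fat(\rho)/n\}^{15/16}$. Start from one large ball and sum over $\rho=(3/2)^j\alpha/2$, $j\ge0$. This proves the first claim.

For the second, take $M\ge2$ functions at mutual $L_2(Q)$ distance greater than $18\gamma$. Each pair has a level $j\ge0$ with $Q(|f-f'|>6\cdot2^j\gamma)\ge8^{-j}$. Otherwise its squared distance would be at most $36\gamma^2(1+\sum_j4^{j+1}8^{-j})=(18\gamma)^2$.

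For each $j$, draw $\lceil2\cdot8^j\log M\rceil$ points from $Q$. With positive probability, every pair differs by more than $6\cdot2^j\gamma$ at a point drawn for its level $j$. The cells of the covers of radius $3\cdot2^j\gamma$ then identify each function. Hence
\[
\log M\le C\sum_j(8^j\log M)^{1/16}k^{15/16}2^{-5j/4},
\]
which gives $\log M\le Ck$. A maximal separated set is a net.
\end{proof}

Taking $k=1+\sup_{\alpha>\gamma}\fat(\alpha)(\alpha/\gamma)^{4/3}$ shows that each of the bounds
\begin{equation}\label{eq:orders}
O(\gamma^{-2}),\qquad o(\gamma^{-2}),\qquad O\{\gamma^{-2}\log^2(1/\gamma)\}
\end{equation}
passes from $\fat$ to $H$. Also, let a class be bounded by one and put $w=w_n$. By \eqref{eq:wprop} and \eqref{eq:fat}, on any $2n$ points it has a sup-norm cover of radius $\alpha\ge8w$ with
\begin{equation}\label{eq:cover}
\text{log-size}\le Cn(w/\alpha)^{5/4}.
\end{equation}

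For the samples of Proposition~\ref{prop:cal}, write $f_\s=(f(O_i))_i$ and $f_\tg=(\zeta_if(O_i'))_i$.

\begin{lemma}\label{lem:samp}
Let $K$ be any class bounded by one, and put $w=w_n(K)$. There is $\tau\ge nw$, determined by the covariates and the $\zeta_i$, with $\E\tau\le Cnw$ and the following property. For every $f\in K$, $s\ge w$ and decomposition $f_\tg=x+z$, we can write $f_\s=f'+f''$ with disjoint supports and
\begin{equation}\label{eq:samp}
|f'|_2\le C(|x|_2+s\sqrt n),\qquad |f''|_1\le C|z|_1+\tau(w/s)^{1/8}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=\lceil4/c\rceil$. For $\alpha=2^jw\le1$ with $j\ge3$, let
\[
N_\alpha=\sup_{f\in K}\bigl(\#\{i:|f_{\s,i}|>4\alpha\}-\Lambda\#\{i:|f_{\tg,i}|>2\alpha\}\bigr)_+.
\]
Condition on the unordered pairs $\{O_i,O_i'\}$ and take a cover as in \eqref{eq:cover}. For a center $g$, mark the points at which $|g|>3\alpha$. Let
\[
X_i=1\{O_i\text{ is marked}\}-\Lambda\zeta_i1\{O_i'\text{ is marked}\}.
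\]
Then $N_\alpha\le\max_g(\sum_iX_i)_+$, and the $X_i$ are conditionally independent.

If pair $i$ has no marked point, $X_i=0$. Otherwise $X_i\le1$ always, and $X_i\le1-\Lambda$ with probability at least $c/2$. In that case $\E e^{cX_i/4}\le e^{c/4}(1-c/4)\le1$. The exponential maximal inequality now gives $\E N_\alpha\le Cn(w/\alpha)^{5/4}$, where we used $nw^{5/4}\ge1$. Set
\[
\tau=nw+8\sum_\alpha\alpha N_\alpha(\alpha/w)^{1/8}.
\]
Summing a geometric series gives $\E\tau\le Cnw$.

For each $\alpha\ge8s$, the number of source coordinates with $4\alpha<|f|\le8\alpha$ is at most
\[
\Lambda\#\{i:|x_i|>\alpha\}+\Lambda\#\{i:|z_i|>\alpha\}+N_\alpha.
\]
Assign as many as the first term allows to $f'$, and the rest to $f''$. Coordinates not yet assigned have size at most $64s$ and go to $f'$. Summing over the dyadic values of $\alpha$ proves \eqref{eq:samp}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:pilot}]
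Let $f$ be the true regression function, and let $f^\circ$ belong to its model. Take $\zeta=1$ for $\pi$ and $\zeta=\delta$ for $m$. The fixed-design oracle inequality for least squares over a finite class gives
\[
\E\,\PP_n\zeta(\hat f-f^\circ)^2\le C\{\|f-f^\circ\|^2+\epsilon^2+(1+H(\epsilon))/n\},
\]
where $\PP_n$ now averages over the pilot block. Apply Lemma~\ref{lem:samp} to the model translated by $-f^\circ$, with the pilot block as target and an independent source. Take $z=0$ and $s=w$, and use $|f''|_2^2\le|f''|_1$. This yields
\[
\E\|\hat f-f^\circ\|^2\le C\,\E\,\PP_n\zeta(\hat f-f^\circ)^2+Cw_n.
\]
Now take the infimum over $f^\circ$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:cal}}

We use two theorems of Talagrand.

\begin{itemize}
\item \emph{Majorizing measures} (Talagrand, 1987). Let $\xi$ be standard Gaussian. Every bounded $\mathcal E\subset\R^n$ has partitions into at most $2^{2^j}$ cells, $j\ge0$, whose cells $\mathcal A_j(x)\ni x$ satisfy
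\[
\sup_{x\in\mathcal E}\sum_j2^{j/2}\operatorname{diam}\mathcal A_j(x)\le C\,\E\sup_{x\in\mathcal E}\ip\xi x.
\]
\item \emph{Convex distance} (Talagrand, 1988). Let $\E_0$ average over uniform $y\in\{-1,1\}^n$. If a convex set $\mathcal Y$ contains at least half of the sign vectors, then $\E_0\exp\{\operatorname{dist}(y,\mathcal Y)^2/16\}\le2$.
\end{itemize}

Fix the covariates and the $\zeta_i$, and take $w,\tau$ from Lemma~\ref{lem:samp}. Define the imbalance
\[
I(y,h)=\sup_{f\in K}\{\ip y{f_\s}-\ip h{f_\tg}\}.
\]
We shall find a map $h:\{-1,1\}^n\to CB_\infty$ such that
\begin{equation}\label{eq:goal}
I\{y,h(y)\}\le C\tau\ \text{ for all }y,\qquad
\sup_{|e|_2=1}\E_0\exp\{\ip{h(y)}e^2/C\}\le6.
\end{equation}
The maps satisfying the first condition form a compact convex set, and the exponential moment is convex in the map. By the minimax theorem, it suffices to replace the supremum over $e$ by an integral against an arbitrary probability measure $\mu$ on the sphere, with constants independent of $\mu$.

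\emph{Step 1: a chaining bound.} Let
\[
\mathcal B=\Bigl\{h:\int\exp(\ip he^2/4)\,d\mu(e)\le3\Bigr\}.
\]
This symmetric convex set contains $2B_2$. By Markov's inequality, its Gaussian measure is at least $1/2$. Its polar $\mathcal E$ therefore lies in $B_2/2$ and, by Gaussian concentration, has $\E\sup_{x\in\mathcal E}\ip\xi x\le C$.

Let $\sigma$ be the support function of $\mathcal B\cap B_\infty$, and put $\mathcal D=\{f\in K:\sigma(f_\tg)\le\tau\}$. Since $\sigma$ is the infimal convolution of the two support functions, each $f\in\mathcal D$ has a decomposition
\[
f_\tg=x(f)+z(f),\qquad x(f)\in\tau\mathcal E,\quad |z(f)|_1\le\tau.
\]

For $0\le j\le q=\lfloor\log_2n\rfloor$, put $\alpha_j=8w(n/2^j)^{4/5}$. Partition $\mathcal D$ by the cell $\mathcal A_j(x(f))$ of $\tau\mathcal E$ and by the cover \eqref{eq:cover} of radius $\alpha_j$. There are at most $\exp(C2^j)$ cells. Let $p_jf\in\mathcal D$ be a fixed representative of the cell containing $f$.

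If $v=x+z$, then $|v|_2^2\le|v|_2|x|_2+|v|_\infty|z|_1$. It follows that
\[
|(f-p_jf)_\tg|_2\le\operatorname{diam}\mathcal A_j(x(f))+2\sqrt{\alpha_j\tau},
\qquad |(p_0f)_\tg|_2\le C\tau.
\]
Put $g_j=p_jf-p_{j-1}f$, with $p_{-1}f=0$. Since $\sum_{j\le q}2^{j/2}\sqrt{\alpha_j\tau}\le C\sqrt{nw\tau}\le C\tau$, we have
\[
\sum_{j\le q}2^{j/2}|(g_j)_\tg|_2\le C\tau.
\]

Apply \eqref{eq:samp} to $g_j/2\in K$, with $z=0$ and $s=w(n/2^j)^{1/4}$. This gives $(g_j)_\s=g_j'+g_j''$, where
\[
\sum_{j\le q}2^{j/2}|g_j'|_2\le C\tau,\qquad
\sum_{j\le q}|g_j''|_1\le2\tau\sum_{j\le q}(2^j/n)^{1/32}\le C\tau.
\]
The remainder satisfies $|(f-p_qf)_\s|_1\le2n\alpha_q\le C\tau$.

There are at most $\exp(C2^j)$ possible vectors $g_j'$. By Hoeffding's inequality and a union bound, at least half of the sign vectors $y$ satisfy $\ip y{g_j'}\le C2^{j/2}|g_j'|_2$ for all of them and all $j$. Thus, for a constant $C_1$, the convex set
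\[
\mathcal Y=\Bigl\{y\in B_\infty:\sup_{f\in\mathcal D}\ip y{f_\s}\le C_1\tau\Bigr\}
\]
contains at least half of the sign vectors.

\emph{Step 2: the weights.} Write $y=y_1+y_2$, where $y_1$ is the projection of $y$ on $\mathcal Y$. Shrinking any $f\in K$ into $\mathcal D$ shows that $\ip{y_1}{f_\s}\le C_1\{\tau+\sigma(f_\tg)\}$. The minimax theorem supplies $h_1\in C_1(\mathcal B\cap B_\infty)$ with $I(y_1,h_1)\le C_1\tau$.

Since $|y_2|_\infty\le2$, inequality \eqref{eq:samp} with $s=w$ gives
\[
\ip{y_2}{f_\s}\le C\{|y_2|_2|x|_2+|z|_1+\tau\}\qquad\text{whenever }f_\tg=x+z.
\]
The minimax theorem then supplies $h_2\in C(|y_2|_2B_2\cap B_\infty)$ with $I(y_2,h_2)\le C\tau$.

Take $h=h_1+h_2$. For unit $e$,
\[
\ip he^2\le2\ip{h_1}e^2+C\operatorname{dist}(y,\mathcal Y)^2.
\]
The definition of $\mathcal B$ and the convex distance inequality give \eqref{eq:goal}.

\emph{Step 3: change of measure.} Use the weights $h(S_1,\dots,S_n)$. The first part of \eqref{eq:goal} and the symmetry of $K$ give \eqref{eq:bal}. Given the covariates, the signs have relative entropy at most $|b_\s|_2^2$ with respect to uniform signs. The variational inequality for relative entropy therefore bounds the conditional mean of $\ip h{e_\tg}^2$ by $C|e_\tg|_2^2(1+|b_\s|_2^2)$. Taking expectations proves \eqref{eq:stab}.\qed

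\subsection{Proof of Proposition~\ref{prop:cert}}

We first construct, for a general convex class, a substitute for a hat matrix with zero diagonal.

\begin{lemma}\label{lem:diag}
Let $K$ be symmetric, convex and bounded by one. For any $k$ points, there are $24$-Lipschitz maps $\Theta^\pm:[-\frac12,\frac12]^k\to\R^k$ that are affine in each coordinate and vanish at zero. The component $\Theta_i^\pm$ does not depend on $y_i$, and for all $y$ and all $f\in K$,
\begin{equation}\label{eq:diag}
\Bigl|\sum_if_i\Bigl\{\frac{y_i}8+\frac{1+y_i}2\Theta_i^+(y)+\frac{1-y_i}2\Theta_i^-(y)\Bigr\}\Bigr|\le Ckw_k(K).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be standard Gaussian and $\sigma_i=\operatorname{sign}\xi_i$. First restrict all vectors to a set $E$ of $l$ coordinates. Put
\[
\epsilon=16w_l,\qquad \mathcal C_E=\{g:\sup_{f\in K}\ip gf\le8l\epsilon\}.
\]
Take a Euclidean $\epsilon\sqrt l$-net of $K$, using $\{0\}$ if $\epsilon>1$. Let $Z$ be the maximum of zero and the values $\ip\xi{f'}/|f'|_2$ at its nonzero elements. By \eqref{eq:wprop}, $\E Z\le\sqrt l/4$. Since $Z\le|\xi|_2$,
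\[
\ip\xi f\le Z|f|_2+2|\xi|_2\epsilon\sqrt l\qquad(f\in K).
\]
If $\ip\xi f>8l\epsilon$, then $|f|_2>8l\epsilon/|\xi|_2$. The minimax theorem therefore gives
\[
\operatorname{dist}(\xi,\mathcal C_E)\le\sup_{f\ne0}\frac{(\ip\xi f-8l\epsilon)_+}{|f|_2}\le Z+\frac{|\xi|_2^2}{4\sqrt l}.
\]
The mean of the right side is at most $\sqrt l/2$. The projection $g^E$ on $\mathcal C_E$ is odd, monotone and $1$-Lipschitz. Hence the numbers $\E\sigma_ig_i^E(\xi)$ are nonnegative, and their sum is at least $l\sqrt{2/\pi}-l/2\ge l/4$.

Now let $\mathcal C=\{g\in\R^k:\sup_{f\in K}\ip gf\le C_2kw_k\}$. Let $\mathcal V$ be the set of vectors $(\E\sigma_ig_i(\xi))_{i\le k}$, where $g:\R^k\to\mathcal C$ is odd and $1$-Lipschitz. This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. Changing the signs of the arguments of $g$ shows that it is invariant under coordinate sign changes.

Given $p\ge0$, order the coordinates so that $p_1\ge\dots\ge p_k$. Use the projections $g^{E_j}$ on the blocks
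\[
E_0=\{1\},\qquad E_j=\{2^{j-1}+1,\dots,2^j\}\quad(2\le2^j\le k),
\]
and use zero elsewhere. By \eqref{eq:wprop}, $\sum_j|E_j|w_{|E_j|}\le Ckw_k$, so this map takes values in $\mathcal C$ for large $C_2$. Its vector $v\in\mathcal V$ satisfies
\[
\ip pv\ge\frac18\sum_j2^jp_{2^j}\ge\frac18\sum_ip_i.
\]
By separation, $(1/8,\dots,1/8)\in\mathcal V$. Choose a corresponding map $g$.

Let $\xi(y)$ have independent coordinates with densities $(1+y_i\operatorname{sign}x)\Phi'(x)$. Define
\[
\Theta_i^\pm(y)=\E[g_i\{\xi(y)\}\mid\operatorname{sign}\xi_i(y)=\pm1]\mp1/8.
\]
These functions are affine in each coordinate and free of $y_i$. They vanish at zero because $\E g_i(\xi)=0$ and $\E\sigma_ig_i(\xi)=1/8$. The expression in braces in \eqref{eq:diag} equals $\E g_i\{\xi(y)\}$, which proves that inequality.

Finally, couple $\xi=\xi(y)$ and $\xi'=\xi(y')$ by coordinatewise quantiles. The derivative of a quantile in $y_i$ is at most $2\{1-\Phi(|x|)\}/\Phi'(x)\le3$, so $|\xi-\xi'|_2\le3|y-y'|_2$. Each sign of $\xi_i$ has probability at least $1/4$. Therefore
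\[
|\Theta_i^\pm(y)-\Theta_i^\pm(y')|\le4\,\E|g_i(\xi)-g_i(\xi'_{-i},\xi_i)|
\le4\,\E\{|g_i(\xi)-g_i(\xi')|+|\xi_i-\xi_i'|\}.
\]
Taking the Euclidean norm over $i$ gives the constant $24$.
\end{proof}

These maps may change abruptly when a point is added. We deal with this by averaging over sample sizes and using forward and reverse martingales, a device due to Aden-Ali et al.\ (2023).

\emph{Step 1: the statistic.} Attach an independent uniform tag to each observation, and write $Z_i$ for $(O_i,S_i)$ with its tag. Sums over $k$ run over $n<k\le2n$.

Apply Lemma~\ref{lem:diag} to $O_1,\dots,O_k$, listed in the order of their tags. The resulting stacked map $\Theta_k=(\Theta^+,\Theta^-)$ is equivariant under permutations of $Z_1,\dots,Z_k$. With $S=(S_1,\dots,S_k)$, define the $2k\times k$ matrix
\[
M_k=\int_0^{1/2}\nabla\Theta_k(tS)\,dt.
\]
Then $\|M_k\|_{\mathrm{op}}\le C$ and $M_kS=\Theta_k(S/2)$. Column $l$, denoted by $q_{kl}$, does not depend on $S_l$ and vanishes in the two rows belonging to unit $l$. Pad all columns with zeros so that they lie in $\R^{4n}$.

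Let $q_k(z)$ be column $k$ when $Z_k$ is replaced by $z$. Using $Rn$ fresh observations $Z_{kr}$, form
\[
\hat v=R^{-1}\sum_{r\le R}\sum_kS_{kr}q_k(Z_{kr}).
\]
Form $\hat v'$ from the remaining $Rn$ observations, and set $D=|\ip{\hat v}{\hat v'}|/n$.

Given $Z_1,\dots,Z_{2n}$, these two vectors are independent. They have mean $v$ and covariance at most $\Gamma/R$, where
\[
v=\sum_kP(bq_k),\qquad \Gamma=\sum_kP(q_kq_k^\top).
\]
Put $V=|v|_2^2/n$ and $G=\|\Gamma\|_F/(Rn)$. Then $\ip{\hat v}{\hat v'}/n$ has conditional mean $V$ and conditional variance at most $G^2+2GV$. Consequently,
\begin{equation}\label{eq:DV}
\E D\le\E V+\E G,\qquad \E(V/2-D)_+\le5\,\E G.
\end{equation}
For the second inequality, use the trivial bound when $V\le2G$ and Chebyshev's inequality otherwise.

\emph{Step 2: comparison with sample averages.} Let $X_{kl}$, $l\le k$, be scalars, vectors or matrices computed equivariantly from $Z_1,\dots,Z_k$. Vectors and matrices have coordinates indexed by units. In the Euclidean or Frobenius norm,
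\begin{equation}\label{eq:mart}
\E\Bigl|\sum_k\E(X_{kk}\mid Z_1,\dots,Z_{k-1})-\sum_k\frac1k\sum_{l\le k}X_{kl}\Bigr|^2\le4\sum_k\E|X_{kk}|^2.
\end{equation}
To see this, compare each sum with $\sum_kX_{kk}$. The first difference is a martingale.

For the second, label coordinates by the ranks of the $2n$ tags, which preserves norms. Let $\mathcal R_k$ be generated by the unordered set $\{Z_1,\dots,Z_k\}$ and by $Z_{k+1},\dots,Z_{2n}$. Then $X_{kk}$ is $\mathcal R_{k-1}$-measurable and $\E(X_{kk}\mid\mathcal R_k)=k^{-1}\sum_lX_{kl}$. The second difference is thus a reverse martingale, and \eqref{eq:mart} follows.

Take first $X_{kl}=b(O_l)q_{kl}$. The $k$th sample average is $M_k(b(O_l))_{l\le k}/k$, and $\E|X_{kk}|^2\le C\|b\|^2$. Hence $\E V\le C\|b\|^2$.

Take next $X_{kl}=q_{kl}q_{kl}^\top$. The $k$th average is $M_kM_k^\top/k$, whose Frobenius norm is at most $Ck^{-1/2}$. Hence $\E\|\Gamma\|_F^2\le Cn$ and $\E G\le CR^{-1}n^{-1/2}$. With \eqref{eq:DV}, this proves \eqref{eq:small}.

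\emph{Step 3: domination of the bias.} Fix $a\in K$, and define $u\in\R^{4n}$ by $u_i^\pm=a(O_i)\{1\pm b(O_i)/2\}/2$. Take $X_{kl}=S_l\ip u{q_{kl}}$.

The column $q_{kk}$ is free of $S_k$ and vanishes at unit $k$. The first sum in \eqref{eq:mart} therefore equals $\ip uv$. By exchangeability,
\[
\E X_{kk}^2=k^{-1}\E|M_k^\top u|_2^2\le C\|a\|^2.
\]
The $k$th sample average is $\ip u{\Theta_k(S/2)}/k$. Condition on the covariates and tags. Because $\Theta_k$ is affine in each coordinate, \eqref{eq:diag} shows that the conditional mean of this average is
\[
-\frac1{16k}\sum_{i\le k}a(O_i)b(O_i)+O\{w_n(K)\}.
\]
Its conditional variance is at most $C|u|_2^2/k^2$, by the Efron--Stein inequality and the Jacobian bound. Combining these facts with \eqref{eq:mart} gives
\[
\E\bigl|Pab+16\ip uv/n\bigr|\le C\{w_n(K)+\|a\|n^{-1/2}\}\le C\{w_n(K)+\|a\|^2\}.
\]
Finally, $16|\ip uv|/n\le V/2+128|u|_2^2/n$ and $\E|u|_2^2\le Cn\|a\|^2$. Inequality \eqref{eq:large} now follows from \eqref{eq:DV}.\qed

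\subsection{Proof of Theorem~\ref{thm:finite}}

Condition on the pilot block, and write $\alpha=\|\hat\pi-\pi\|$ and $\beta=\|\hat m-m\|$. The links are bi-Lipschitz, so $w_n(K_1)\le Cw_n(\Pi)$ and $w_n(K_2)\le Cw_n(\cM)$.

Put $a_1=1-\pi/\hat\pi$ and $a_2=m-\hat m$. The two signs have regression functions $b_1=c(1-a_1)a_2$ and $b_2=ca_1$. Thus
\[
\psi=c^{-1}Pa_1b_1+O(\alpha^2)=c^{-1}Pa_2b_2,\qquad \|b_1\|\le C\beta,\quad\|b_2\|\le C\alpha.
\]
Define
\[
\bar T_1=c^{-1}\PP_n\{h^{(1)}a_1\},\qquad \bar T_2=c^{-1}\PP_n\{\delta h^{(2)}a_2\}.
\]
The weights $h^{(1)}$ use only the covariates of the target block, and the weights $h^{(2)}$ do not use its outcomes. Each $T_j-\bar T_j$ is therefore an average of conditionally independent, centered, bounded terms. Its fourth moment is at most $Cn^{-2}$.

For any $\pi^\circ\in\Pi$, Taylor's theorem gives
\[
a_1=\kappa^{-1}a+e+e',\qquad a\in K_1,\quad e=(\pi^\circ-\pi)/\hat\pi,
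\]
with $|a|\le C|\hat\pi-\pi^\circ|$ and $|e'|\le C(\hat\pi-\pi^\circ)^2$. Use \eqref{eq:bal} for $a$, use \eqref{eq:stab} for $e$, and use the boundedness of the weights for $e'$. The source average of $S^{(1)}a$ has mean $Pab_1$ and standard deviation at most $\|a\|/\sqrt n$. Also, $|Peb_1|\le C\|e\|\beta$.

Let $\|\pi^\circ-\pi\|$ decrease to $d_\Pi$. Since $1/n\le w_n$, we obtain
\[
\E|\bar T_1-\psi|\le C\{w_n(\Pi)+\alpha^2+d_\Pi^2+d_\Pi\beta\}.
\]
The same decomposition and \eqref{eq:large} bound $\E(|\psi|-D_1)_+$ by this quantity plus $CR^{-1}n^{-1/2}$. By \eqref{eq:small}, $\E D_2\le C(\alpha^2+R^{-1}n^{-1/2})$. Averaging over the pilot block with \eqref{eq:pilot} gives
\begin{equation}\label{eq:key}
\E|\bar T_1-\psi|+\E(|\psi|-D_1)_++\E D_2\le C(\Delta_\Pi+R^{-1}n^{-1/2}).
\end{equation}
Expanding $a_2$ in the same way, with $e=m-m^\circ$ and $m^\circ\in\cM$, proves \eqref{eq:key} with the indices exchanged and with $\Delta_\cM$ in place of $\Delta_\Pi$.

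The definition of clipping gives
\[
|\hat\theta-\theta|\le|(\PP_n-P)\phi|+|T_1-\psi|+(|\psi|-D_1)_++D_2,
\]
and likewise with the indices exchanged. This proves the first inequality of the theorem. If $d_\Pi\le d_\cM$, then $\Delta_\Pi\le r_n(\Pi)+r_n(\cM)+3d_\Pi d_\cM$. The other case is symmetric, and the second inequality follows.\qed

\subsection{Sufficiency in Theorem~\ref{thm:wald}}

Both complexities $r_n$ are $o(n^{-1/2})$. Let $J\to\infty$ so slowly that $n\to\infty$ and, for large $N$,
\[
\sqrt N\{r_n(\Pi)+r_n(\cM)\}+\eta_N\le J^{-1/2}.
\]
Then $nL/N\to1$. All bounds below are uniform over the stated family.

Suppose that $d_\Pi\le d_\cM$; the other case is the same with the indices exchanged. The right side of \eqref{eq:key} is at most $CJ^{-1/2}N^{-1/2}=o(t)$. Hence $D_2\le t$ with probability tending to one. On this event, with $\chi=1\{D_1>t\}$, we have $\hat\theta_l=\theta+Z_l+E_l$, where
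\begin{align*}
Z_l&=(\PP_{n,l}-P)\phi+\chi(T_{1l}-\bar T_{1l})+J^{-1/4}n^{-1/2}\xi_l,\\
E_l&=\chi(\bar T_{1l}-\psi)-(1-\chi)\psi.
\end{align*}
By \eqref{eq:key}, $\E|E_l|\le Ct$. Therefore
\[
\frac{\sqrt N}L\sum_l|E_l|=o_p(J^{-1/4}),\qquad
\frac nL\sum_lE_l^2\le\frac nL\Bigl(\sum_l|E_l|\Bigr)^2=o_p(J^{-1/2}).
\]

Given all data outside the target blocks, the $Z_l$ are i.i.d.\ and centered. Their conditional moments satisfy
\[
J^{-1/2}\le s^2:=n\E Z_l^2\le C,\qquad n^2\E Z_l^4\le C.
\]
Both the fourth-moment Lyapunov ratio and the relative variance of their sample variance are at most $CJ/L\to0$. Thus $\sqrt N(\tilde\theta-\theta)/s$ is uniformly asymptotically standard normal, and $\tilde\sigma/s\to1$ in probability. This proves (ii).

If $\max(d_\Pi,d_\cM)^2\le\eta_NN^{-1/2}$, both versions of \eqref{eq:key} are $o(t)$. With probability tending to one, neither correction is then used. By \eqref{eq:pilot}, $\alpha^2+\beta^2=o_p(N^{-1/2})$. The difference between $\phi$ and $m+\delta(Y-m)/\pi$ has conditional mean $O(\alpha\beta)$ and conditional variance $O(\alpha^2+\beta^2)$. The target blocks contain $N-o(N)$ units, so the efficient expansion follows.\qed

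\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Part (a).}
Consider either model. Put $\gamma_k=\sup\{\gamma:\fat(\gamma)\ge k\}$, with $\sup\emptyset=0$, and $\lambda_k=\sqrt k\gamma_k$. By \eqref{eq:orders}, it suffices to show that root-$N$ estimation forces $\lambda_k=O(1)$ and that Wald inference forces $\lambda_k\to0$.

Suppose that $\lambda_k\not\to0$. There are a constant $M\ge1$ and infinitely many $k$ with
\[
\lambda_k\ge1/M,\qquad \max_{j\le k}\lambda_j\le M\lambda_k.
\]
If $\lambda_k$ is unbounded, choose successive records, so that $\lambda_k\to\infty$ along the sequence. Constants may now depend on $M$.

\emph{Step 1: a local family.} Take $k$ points shattered at scale $\gamma=\gamma_k/2$, with levels $s_j$ and functions $f_u$. Discard one point if necessary, so that $k$ is even. On these points,
\[
\fat(\alpha)\le k(3M\gamma/\alpha)^{4/3}\qquad(\alpha>3M\gamma).
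\]
Lemma~\ref{lem:cover} gives a sup-norm cover of radius $C\gamma$ with at most $e^{k/100}$ elements.

For sign vectors $u,v$ with zero sum, define a law $P_{u,v}$ with binary $Y$ as follows.
\begin{itemize}
\item For the OR model, take $P(O=o_j)=(1+v_j/4)/k$, $\pi(o_j)=1/(2+v_j/2)$ and $m=f_u$. Put $\varphi(x)=x$.
\item For the PS model, take $O$ uniform, $\pi=f_u$ and $m(o_j)=1/2-cv_j/\{4f_u(o_j)\}$. Put $\varphi(x)=-c/x$.
\end{itemize}
These laws belong to $\cP_\cM$ and $\cP_\Pi$, respectively. In both cases $\varphi'\ge c$, and the means satisfy
\[
\theta(u,u)-\theta(u,v)=\frac1{4k}\sum_j(u_j-v_j)\varphi\{f_u(o_j)\}.
\]

For large $k$, the pigeonhole principle gives a set $\mathcal U$ of at least $2^ke^{-k/50}$ zero-sum vectors with two properties. The functions $f_u$, $u\in\mathcal U$, are within $C\gamma$ of each other on the $k$ points. Each of $\theta(u,u)$ and $k^{-1}\sum_ju_j\varphi(s_j)$ varies by at most $k^{-2}$ over $\mathcal U$. Subtracting $\varphi(s_j)$ in the last display and using shattering, we get
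\begin{equation}\label{eq:gap}
\theta(u,u)-\theta(u,v)\ge\frac{c\gamma}2\,\frac{d_H(u,v)}k-k^{-2}\qquad(u,v\in\mathcal U),
\end{equation}
where $d_H$ is Hamming distance.

\emph{Step 2: separating the information.} One observation from $P_{u,v}$ can be simulated from two independent variables $W$ and $W'$. The law of $W$ depends only on $v$. The variable $W'$ consists of a uniform index $j$ and a Bernoulli variable with mean $\tilde f_u(j)\in[c,1-c]$.

For the OR model, $\tilde f_u=f_u$, and $W$ is an index with probabilities $(1+v_j/2)/k$. A fair coin selects the nonrespondent $W$ or the respondent $W'$.

For the PS model, $\tilde f_u=(f_u-c)/(1-c)$, and $W$ is a uniform index with a Bernoulli outcome of mean $1/2-v_j/4$. With probability $c$, report $W$ as a respondent. Otherwise let $W'$ supply the covariate and response indicator, and use a fair coin as the outcome.

In both cases $(W,W')$ has density at most $4$ relative to a uniform law.

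\emph{Step 3: two close mixtures.} We use a conditioning argument in the spirit of Montanari (2008). Draw $u$ uniformly from $\mathcal U$, and generate independent auxiliary pairs $(W,W')$ with parameters $(u,u)$. Let $\mathcal G_t$ be generated by the first $t$ pairs, and put $\bar f_t=\E(\tilde f_u\mid\mathcal G_t)$.

In $L_2$ of the uniform law on the $k$ points, this martingale has total variance at most $C\gamma^2$. For $N\le k/100$, there is therefore a $t\le k/100$ with
\begin{equation}\label{eq:window}
\E\|\bar f_{t+N}-\bar f_t\|^2\le C\gamma^2N/k.
\end{equation}
Let $u'$ be a conditionally independent copy of $u$ given $\mathcal G_t$. Let $Q_1$ and $Q_0$ be the resulting mixtures of $P_{u,u}^N$ and $P_{u,u'}^N$, taken as laws of the observed data. Simulate each from $N$ fresh copies of $W$, followed by $N$ fresh copies of $W'$.

Under both mixtures, the auxiliary pairs and the fresh copies of $W$ have the same joint law. Define a reference law by completing these with independent copies of $W'$ that use $\bar f_t$.

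Under either mixture, the predictive mean for each fresh $W'$ is the posterior mean of $\tilde f_u$ given $\mathcal G_t$ and part of $N$ further pairs with parameters $(u,u)$. Under $Q_0$ this holds because the fresh copies of $W$ are conditionally independent of $u$ and can be omitted. The expected squared distance of this predictive mean from $\bar f_t$ is thus bounded by \eqref{eq:window}.

By the chain rule, each enlarged mixture has relative entropy at most $C\gamma^2N^2/k$ with respect to the reference law. Pinsker's inequality and data processing give
\begin{equation}\label{eq:tv}
\operatorname{TV}(Q_0,Q_1)\le C\gamma N/\sqrt k.
\end{equation}

The density bound of Step~2 and Hoeffding's bound for a Hamming ball give
\[
P\{d_H(u,u')\le k/4\}\le4^t\,2^ke^{-k/8}/|\mathcal U|\to0.
\]
Put $\theta_*=\min_{u\in\mathcal U}\theta(u,u)$. Under $Q_1$ we have $\theta\ge\theta_*$. Since $k^{-2}=o(\gamma)$, \eqref{eq:gap} shows that under $Q_0$ we have $\theta\le\theta_*-c\gamma/10$ with probability tending to one.

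\emph{Step 4: the contradictions.} Take $N=\lfloor\eta\sqrt k/\gamma\rfloor$, for a small fixed $\eta>0$. Then $N\to\infty$ and $N\le k/100$. By \eqref{eq:tv}, the total variation distance is at most $C\eta$, while
\[
\sqrt N\gamma\sim(\eta\gamma\sqrt k)^{1/2}.
\]
If $\lambda_k$ is unbounded, the right side diverges. Every estimator has maximal risk at least a constant times $\gamma$, so root-$N$ estimation is impossible.

If Wald inference were possible, we would have
\[
Q_1(\hat\theta\le\theta_*)\le\tfrac12+o(1),\qquad
Q_0(\hat\theta\le\theta_*)\ge\Phi(c'\sqrt\eta)-o(1),
\]
with $c'>0$ independent of $\eta$. Then $\Phi(c'\sqrt\eta)-1/2\le C\eta$, which is false for small $\eta$.

\paragraph{Part (b).}
Suppose that the convex hull of a model $\cF$ shatters $k$ points at scale $\gamma$. For any centered Gaussian vector $\xi$, shattering gives
\[
\gamma\,\E|\xi|_1\le\E\sup_{f\in\cF}\ip\xi f.
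\]
Take $\xi$ standard and use Dudley's entropy bound, truncated at $k^{-1/2}$. This gives $\gamma k\le C\sqrt k\log(2k)$. By \eqref{eq:orders}, the hull has entropy $O\{\epsilon^{-2}\log^2(1/\epsilon)\}$, an order familiar from Gao (2001). Its complexity $r_n$ is therefore $O(n^{-1/2}\log n)$. Passing to hulls cannot increase the specification errors, so Theorem~\ref{thm:finite} proves the first claim.

If the entropy integral is finite, take $\xi$ standard on the orthogonal complement of the span of a smallest $\epsilon$-net. Its coordinate variances are at most one and sum to at least $k-e^{H(\cF,\epsilon)}$. Chaining from the net gives
\[
\gamma\{k-e^{H(\cF,\epsilon)}\}\le C\sqrt k\int_0^\epsilon\{1+H(\cF,x)\}^{1/2}dx.
\]
Let $k\to\infty$ and then $\epsilon\to0$. The hull has fat-shattering dimension $o(\gamma^{-2})$, and hence entropy $o(\epsilon^{-2})$. The sufficiency results already proved now apply to the hulls.

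\paragraph{Part (c).}
Label the coordinate functions by $x_{j,u}$, with $j\ge1$ and $1\le u\le\lceil e^{4^j}\rceil$, and put $x_{j,0}=0$. Let $\cM$ consist of the functions $1/2+a_u$, where
\[
a_u=\tfrac14\sum_j2^{-j}x_{j,u_j},\qquad 0\le u_j\le\lceil e^{4^j}\rceil.
\]
Truncating the sum shows that the entropy is $O(\epsilon^{-2})$, even in sup norm.

Let $P_0$ have uniform covariates, binary $Y$ and $\pi=m=1/2$. Put $I=\{j\ge1:\sqrt N\le4^j\le N\}$. Draw the $u_j$, $j\in I$, independently and uniformly among their nonzero values, and set the others to zero. Define
\[
g_u=\tfrac14N^{-1/2}\sum_{j\in I}2^jx_{j,u_j},\qquad |g_u|\le1/2.
\]
Let $P_u$ have covariate density $1+g_u/2$, propensity score $1/(2+g_u)$, and binary outcome with mean $1/2+a_u$. Then $P_u\in\cP_\cM$ and $\theta(P_u)=1/2+|I|/(32\sqrt N)$.

The likelihood ratios of one observation under $P_u$ and $P_{u'}$ have, under $P_0$, the inner product
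\[
1+\tfrac12P_0g_ug_{u'}+2P_0a_ua_{u'}\le1+\frac3{16N}\sum_{j\in I}4^j1\{u_j=u_j'\}.
\]
The $\chi^2$ divergence of the mixture of the $P_u^N$ from $P_0^N$ is therefore at most
\[
\prod_{j\in I}\{1+\exp(-13\cdot4^j/16)\}-1\to0.
\]
Since $|I|$ has order $\log N$, the claim follows.\qed

\subsection{Completion of Theorems~\ref{thm:rate} and~\ref{thm:wald}}

In Theorem~\ref{thm:rate}, (iv) implies (iii) by Theorem~\ref{thm:finite}. Next, (iii) implies (ii), and (ii) implies (i), by restriction. Finally, (i) implies (iv) by Theorem~\ref{thm:general}(a).

In Theorem~\ref{thm:wald}, Section~B.4 shows that (iii) implies (ii) and the efficient expansion. Condition (ii) implies (i) by restriction, and (i) implies (iii) by Theorem~\ref{thm:general}(a).\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

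Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{IEEE Symposium on Foundations of Computer Science}.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

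Gao, F. (2001). Metric entropy of convex hulls. \emph{Israel J. Math.} 123, 359--364.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. \emph{Statist. Sci.} 22, 523--539.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.} 35, 518--539.

Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

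Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Pervin, M. M., Wang, H. and Kim, J. K. (2026). A calibration framework for inference with partially observed data. arXiv:2602.19203.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

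Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 603--648.

Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159, 99--149.

Talagrand, M. (1988). An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities. \emph{Proc. Amer. Math. Soc.} 104, 905--909.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48, 811--837.

\endgroup
\end{document}
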